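# Paying per Descent: a Sharper Analysis of the Sequence Exponential Mechanism under Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—The sequence exponential mechanism (SEM) of Wang et al. grows frequent itemsets one item at a time. Their theorem makes unsuccessful extensions free and charges $\eta$ for each of the $\Omega$ successful ones. Later accounting techniques reduce $\Omega$ to about $\sqrt{\Omega\ln(1/\delta)}$, but still charge for every extension.**

**This paper shows that a whole chain of extensions, which we call a *descent*, can be charged as a constant number of selections, whatever its length. In the search of Wang et al., each descent yields a different maximal itemset of the output. We determine the exact worst-case $(\varepsilon,\delta)$ curve of SEM with $B$ descents and a public threshold. It depends on neither the number of failed extensions nor the number of successful ones, and it gives $\varepsilon=O(\eta(\sqrt{BL}+L))$ with $L=\ln(1/\delta)$, whenever this bound is at most 1. A private threshold adds only its own budget. When there are $N$ possible transactions, a small modification of SEM attains the same bound under pure differential privacy with $L=\ln(6N)$. Lower bounds show that the resulting errors are optimal up to constant factors when $B\ge L$ and each call may offer polynomially many candidates in $B$, under mild conditions on $N$ and $\delta$.**

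## I. INTRODUCTION

Differential privacy [1] limits what a published analysis reveals about any one record. An adaptive analysis consults the data many times, so its accuracy depends on which consultations must be paid for. This paper studies that question for the sequence exponential mechanism (SEM), the core of the frequent itemset miner *PrivSuper* of Wang et al. [2]. A call to SEM either extends the current itemset or returns a dummy $\perp$, meaning that no extension appears frequent. Theorem 1 of [2] shows that dummies are free: with parameter $\eta$ per call and $\Omega$ non-dummy outputs, the privacy cost is $\varepsilon_{init}+\Omega\eta$, where $\varepsilon_{init}$ protects the support threshold.

There are two established ways to lower such a cost. One composes the non-dummy outputs more efficiently, which replaces $\Omega$ by roughly its square root [3]. The other charges a transaction only for the outputs that it supports [3], [4], [5]. Both remain expensive for long patterns. A transaction that contains a reported itemset of length $m$ supports all $m$ steps leading to it, and is charged for each of them.

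This paper removes the dependence on length. While an itemset is being extended, a transaction that still supports it should be charged when it *stops* doing so, and this happens at most once. Between chains of extensions, it should be charged when it *starts* supporting an output. Let $B$ be the number of chains, or *descents*. We prove the following.

- **Exact privacy (Theorem 1).** The transcript of SEM, with its selection rule unchanged, reveals no more than two gamma variables and the noisy threshold. The cost is at most $\varepsilon_{init}+\gamma(2\sqrt{BL}+L)+B\gamma^2$, where $\gamma=e^\eta-1$ and $L=\ln(1/\delta)$. The underlying $(\varepsilon,\delta)$ curve is exact for a public threshold. The noisy threshold, which [2] must keep secret, may be published.
- **Pure privacy (Theorem 2).** Suppose that transactions come from a public set of size $N$. After adding two weighted fake transactions in expectation, SEM has pure privacy cost $\varepsilon_{init}+2\eta(3\sqrt{BL}+L)$, where $L=\ln(6N)$.
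- **Accuracy (Theorems 3 and 4).** For $\varepsilon\le1$, $M$ candidates in total and constant failure probability, both versions have error $O((\sqrt{BL}+L)\ln M/\varepsilon)$. This is optimal when $B\ge L$, under the conditions given in Section VI-B. For $B<L$, our bounds leave a gap of at most a factor $\ln M$.

The ratio $\Omega/B$ can be as large as the number of items $d$. In particular, one approximately maximal frequent itemset of any length can be found with error $O(\ln(1/\delta)\ln d/\varepsilon)$. Charging every extension gives a bound polynomial in $d$.

Section II gives background and reviews earlier work. Section III introduces descents. Sections IV and V prove the two privacy theorems. Section VI treats accuracy and optimality, and Section VII concludes.

## II. BACKGROUND

### A. Differential Privacy

A *transaction* is a set of items, taken from a finite public universe $X$ of $N$ possible transactions. If nothing is known in advance, $X$ consists of all subsets of the $d$ items. A database $D$ is a multiset of transactions. The *support* of an itemset is the number of transactions of $D$ that contain it. Two databases are *neighbors* if one is obtained from the other by adding a transaction.

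*Definition 1 (Differential Privacy [1], [6]):* An interactive mechanism is $(\varepsilon,\delta)$-differentially private (DP) if, for every analyst, all neighbors $D,D'$ and every set $E$ of transcripts,
$$\Pr\nolimits_D[E]\le e^{\varepsilon}\Pr\nolimits_{D'}[E]+\delta .$$
The case $\delta=0$ is *pure* DP.

By fixing the analyst's coins, we may assume that the analyst is deterministic. The number of calls is bounded, but the bound is arbitrary. We use three standard facts.

*Lemma 1 ([6]):*

1. Applying one randomized map to two distributions preserves the inequality of Definition 1.
2. Suppose that a value is released under pure $\varepsilon_0$-DP, and that a second mechanism is $(\varepsilon,\delta)$-DP for each fixed released value. Then the pair is $(\varepsilon_0+\varepsilon,\delta)$-DP.
3. For databases that differ by $w$ additions, $(\varepsilon,\delta)$-DP implies the same inequality with parameters $(w\varepsilon,we^{w\varepsilon}\delta)$.

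### B. The Sequence Exponential Mechanism

SEM starts from a threshold $\tau$ that changes by at most 1 between neighbors. It computes $\tilde\tau$ by adding Laplace noise of scale $1/\varepsilon_{init}$. If $\tau$ is public, we take $\tilde\tau=\tau$ and $\varepsilon_{init}=0$.

In each *call*, the analyst offers a nonempty family of *candidate* itemsets. The *options* are the candidates and $\perp$. A candidate's score is its support, and the score of $\perp$ is $\tilde\tau$. SEM returns an option with probability proportional to its *weight* $\exp(\eta\cdot\text{score})$, as in the exponential mechanism [7]. In [2], $\eta$ is written $\varepsilon^*$, and the candidates are one-item extensions of a single itemset.

**Objectives.** A run is *$\alpha$-accurate* if, in every call, the true score of the returned option is within $\alpha$ of the largest true score. Here the true score of $\perp$ is $\tau$. Thus every reported itemset has support at least $\tau-\alpha$, and $\perp$ certifies that no candidate has support above $\tau+\alpha$.

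**Earlier solutions.** The proof in [2] follows the sparse vector technique [8], [9]. Gupta et al. [4] analyze repeated exponential mechanisms for set cover, where each record is covered once, and obtain a cost of $O(\eta\ln(1/\delta))$. Our treatment of a single descent is their idea, applied to the transactions that drop out of the support. Kaplan et al. [5] charge each record for the positive threshold tests to which it contributes.

**State of the art.** The target-charging technique of Cohen and Lyu [3] gives SEM a cost of order $\eta(\sqrt{\Omega L}+L)$, with $L=\ln(1/\delta)$, when this is at most 1. Their variants charge records individually, or exempt an output that is predicted or dominant. These variants do not directly help along a chain of equally good extensions. There, no output is dominant, and one transaction may support all the outputs.

Under pure DP, Fitzsimons [10] and Zou [11] recently obtained square-root rates for offline query release. Zou adds sparse Laplace noise to the input histogram and shows that $T$ exponential mechanisms on counting scores then cost $O(\eta\sqrt{T\ln N})$, at constant failure probability. That analysis counts all $T$ calls. Section V uses Zou's perturbation with a different estimate.

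**Other solutions.** Ghazi et al. [12] make the accounting of [4] pure by subsampling, which introduces sampling error into the supports. Steinke and Ullman [13] show that selecting $k$ out of $d$ columns requires error of order $\sqrt k\ln(d/k)$, and note that group privacy adds a dependence on $\delta$.

## III. DESCENT FRAMEWORK

TABLE I: Frequent notations

| Notation | Meaning |
|---|---|
| $\eta$ | parameter of each call |
| $\Omega$ | number of non-dummy outputs |
| $B$ | bound on the number of descents |
| $M$ | bound on the total number of candidates over all calls |
| $d$, $N$ | numbers of items and of possible transactions |

### A. Calls and Descents

*Definition 2 (Descent):* A call is a *continuation* if the preceding call returned an itemset and all present candidates contain that itemset. Every other call is an *opening*. A *descent* consists of an opening that returns an itemset, called its *root*, together with the maximal block of continuations that follows.

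*Definition 3 (Limited Analyst):* An analyst is *$B$-limited*, for an integer $B\ge1$, if in every possible transcript each $t\in X$ contains the roots of at most $B$ descents.

The simplest way to enforce this is to allow $B$ descents in total. Algorithm 1 does so, in place of the cap on non-dummy outputs in [2].

**Algorithm 1: SEM with at most $B$ descents**

```
1  Compute the noisy threshold; set count = 0;
2  for each call do
3      if the call is an opening and count = B then halt;
4      Return an option with probability proportional to exp(η · score);
5      if the call is an opening and the option is not ⊥ then
6          count = count + 1;
```

For example, suppose that a search reports $\{1\},\{1,2\},\{1,2,3\},\{1,2,3,4\}$, backtracks through some dummies, and then reports $\{1,5\},\{1,5,6\}$. Then $\Omega=6$, and there are two descents, with roots $\{1\}$ and $\{1,5\}$. Lengthening either chain increases $\Omega$ but creates no new descent.

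### B. Surprising Outputs

Fix a transaction $t$. A call is *relevant* if one of its candidates is contained in $t$. We divide the options of a relevant call into two classes:

- In an opening, an option is *surprising* if it is a candidate contained in $t$.
- In a continuation, an option is *surprising* if it is $\perp$ or a candidate not contained in $t$.

Both classes are nonempty. A call that returns a surprising option is a *surprise*.

*Lemma 2 (Few Surprises):* For a $B$-limited analyst, there are at most $B$ surprises among the openings and at most $B$ among the continuations. After the $B$-th surprise of either kind, no relevant call of that kind occurs.

*Proof:* A surprising opening creates a root contained in $t$, so there are at most $B$ of them. Every option has positive probability. Hence a further relevant opening would make a transcript with $B+1$ such roots possible.

The candidates of a continuation contain the root of its descent. So a relevant continuation belongs to one of the at most $B$ descents whose root is contained in $t$. After a surprising continuation, either the descent has ended, or all its later candidates contain an itemset that is not contained in $t$. A surprise is therefore the last relevant call of its descent. Both claims for continuations follow. ■

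*Lemma 3 (Effect of One Transaction):* Fix $\tilde\tau$ and a call, and add $t$ to the database with real multiplicity $x$. If the call is not relevant, its output distribution is unchanged. Otherwise, the odds of a surprise are multiplied by $e^{\eta x}$ in an opening and by $e^{-\eta x}$ in a continuation. The conditional distribution within each class is unchanged.

*Proof:* The weights of the candidates contained in $t$ are multiplied by $e^{\eta x}$. All other weights stay the same. ■

### C. Descents in PrivSuper

The search of [2] maintains a family $C$ of itemsets that is closed under taking subsets. At a node $s$ with available items $F'$, it moves without a call to any $s\cup\{x\}\in C$ with $x\in F'$. If there is none, it calls SEM. After choosing $x$, it inserts the subsets of $s\cup\{x\}$ into $C$ and deletes $x$ from $F'$. It then recurses with a copy of $F'$, unless a length limit has been reached. A dummy ends the node.

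*Proposition 1:* In this search, the last itemsets of the descents are distinct maximal members of the final family $C$.

*Proof:* When a call returns $z$, no superset of $z$ was previously in $C$. So the search either stops at $z$ or makes its next call there, and that call is a continuation. Hence the last itemset $z$ of a descent is a leaf of the search tree and is contained in no earlier node. Every later node branches off the path to $z$ after the next item of that path has been deleted from $F'$. It therefore omits an item of $z$. ■

Thus Algorithm 1 never stops this search before it has found $B$ maximal itemsets.

## IV. EXACT PRIVACY OF SEM

Let $T_0,T_1$ be independent gamma variables with shape $B$ and rate 1. Define
$$Z=(e^{\eta}-1)T_0-(1-e^{-\eta})T_1,\qquad \delta_B(\varepsilon)=\mathbb E\big[\max\{0,\,1-e^{\varepsilon-Z}\}\big].$$

*Theorem 1 (Privacy per Descent):*

(a) Against $B$-limited analysts, SEM is $(\varepsilon_{init}+\varepsilon,\ \delta_B(\varepsilon))$-DP for every $\varepsilon\ge0$, even if $\tilde\tau$ is published.

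(b) For public thresholds, $\delta_B(\varepsilon)$ is the smallest value for which (a) holds for all universes and thresholds.

(c) Let $\gamma=e^\eta-1$, $0<\delta<1$ and $L=\ln(1/\delta)$. Then $\delta_B(\varepsilon)\le\delta$ for
$$\varepsilon=\gamma\big(2\sqrt{BL}+L\big)+B\gamma^2 .$$

*Proof:* **(a)** By Lemma 1(2), we may fix $\tilde\tau$. Fix also the analyst and neighbors $D$ and $D'=D\cup\{t\}$.

We construct a simulator that knows $D$ and $t$, but not which database is in use. It reads two independent Poisson processes on $[0,\infty)$, with rates
$$(\mu_0,\mu_1)=(1,1)\ \text{ under } D,\qquad (\mu_0,\mu_1)=(e^{\eta},e^{-\eta})\ \text{ under } D'.$$
Process 0 serves openings and process 1 serves continuations. Each process has a pointer, initially at 0.

The simulator answers an irrelevant call as SEM would on $D$. For a relevant call of kind $k\in\{0,1\}$, let $\rho$ be the odds of a surprise on $D$. The simulator draws a fresh exponential variable $U$ of mean 1. It advances pointer $k$ by $\rho U$ or to the next arrival, whichever comes first, and declares a surprise exactly when it meets an arrival. It then samples an option from the declared class, using the conditional distribution on $D$.

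Given everything read so far, the distance to the next arrival is exponential with rate $\mu_k$. So the probability of no surprise is
$$\mathbb E\,e^{-\mu_k\rho U}=\frac1{1+\mu_k\rho},$$
and the odds of a surprise are $\mu_k\rho$. By Lemma 3, the simulation is exact under both databases.

By Lemma 2, neither process is read beyond its $B$-th arrival. Given the time of that arrival, the earlier arrivals are uniform order statistics, whatever the rate. Hence the transcript is obtained by one and the same randomized map from the pair $(T_0,T_1)$ of $B$-th arrival times. Let $P$ and $Q$ be the laws of this pair under $D$ and $D'$. The gamma densities give
$$\ln\frac{dP}{dQ}=\big[-B\eta+(e^\eta-1)T_0\big]+\big[B\eta-(1-e^{-\eta})T_1\big]=Z .$$
Consequently,
$$\sup_E\big(P(E)-e^\varepsilon Q(E)\big)=P(Z>\varepsilon)-e^\varepsilon Q(Z>\varepsilon)=\delta_B(\varepsilon).\tag{1}$$
The bijection $(T_0,T_1)\mapsto(e^{-\eta}T_1,e^{\eta}T_0)$ exchanges $P$ and $Q$. So the supremum is the same in the other direction, and Lemma 1(1) proves (a).

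**(b)** Take $2n^2+1$ items, and let $t$ contain all of them. Let $D=\emptyset$, $D'=\{t\}$ and $\tau=(\ln n)/\eta$. The analyst repeats two stages $B$ times:

1. Offer one fixed singleton until it is returned.
2. Offer $n^2$ one-item extensions of the current itemset until $\perp$ is returned.

The analyst aborts if a stage reaches $n^2$ calls, so the items never run out.

On $D$, the odds of a surprise are $1/n$ in both stages. On $D'$, they are $e^\eta/n$ and $e^{-\eta}/n$. Without the abort rule, the stage lengths are independent geometric variables, and the probability that the rule applies tends to 0. Divide the total numbers of openings and of continuations by $n$. As $n\to\infty$, this pair converges in distribution to $P$ on $D$ and to $Q$ on $D'$. The boundary of the half-plane $\{Z>\varepsilon\}$ is null under both laws. Testing membership in this half-plane therefore attains (1) in the limit.

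**(c)** Put $\gamma'=1-e^{-\eta}\le\gamma$. Then $\mathbb EZ=B\gamma\gamma'\le B\gamma^2$. For $0<\lambda<1/\gamma$,
$$\ln\mathbb E\,e^{\lambda(Z-\mathbb EZ)}=B\big[-\lambda\gamma-\ln(1-\lambda\gamma)\big]+B\big[\lambda\gamma'-\ln(1+\lambda\gamma')\big]\le\frac{B\lambda^2\gamma^2}{1-\lambda\gamma}.$$
Let $y=\sqrt{L/B}$ and choose $\lambda\gamma=y/(1+y)$. Markov's inequality gives
$$\Pr\big[Z-\mathbb EZ>\gamma B(2y+y^2)\big]\le\exp\Big(\frac{By^2-By(2y+y^2)}{1+y}\Big)=e^{-L}.$$
Since $B(2y+y^2)=2\sqrt{BL}+L$ and $\delta_B(\varepsilon)\le\Pr[Z>\varepsilon]$, part (c) follows. ■

For illustration, take $\eta=0.01$ and ten descents of 20 extensions each. Beyond $\varepsilon_{init}$, the theorem of [2] gives a pure cost of 2. Theorem 1 gives less than $0.38$ at $\delta=10^{-6}$, and this value does not change if the descents are longer.

## V. PURE DIFFERENTIAL PRIVACY

The variable $Z$ is unbounded, so Theorem 1 does not give pure DP. We obtain pure DP with the sparse input perturbation of Zou [11]. Two changes are needed. First, openings and continuations receive independent perturbations, because a transaction moves their odds of surprise in opposite directions. Second, the smoothing lemma of [11] requires a uniform curvature bound, which here grows with the number of calls. We replace it by an estimate that involves only the number of surprises.

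### A. Smoothed SEM

Let $W$ equal 0 with probability $1-1/N$, and otherwise be Laplace with scale $1/\sqrt B$.

**Algorithm 2: Smoothed SEM**

```
1  Compute the noisy threshold from D, as in SEM;
2  For each t in X, draw independent copies W0(t), W1(t) of W;
3  for k = 0, 1 do
4      Form Dk from D by adding each t with multiplicity Wk(t)/η;
5  Answer openings by SEM on D0, and continuations by SEM on D1;
```

The added multiplicities are secret and may be negative. Supports are computed as weighted sums. In expectation, only two of the added multiplicities are nonzero. Line 2 can be implemented by drawing their number and then their locations.

*Theorem 2 (Pure Privacy per Descent):* Let $L=\ln(6N)$. Against $B$-limited analysts, smoothed SEM satisfies pure $\varepsilon$-DP with
$$\varepsilon=\varepsilon_{init}+2\eta\big(3\sqrt{BL}+L\big),$$
even if $\tilde\tau$ is published.

### B. Smoothing Estimate and Proof

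*Lemma 4:* Let $g(\theta)=a\,e^{C\theta}\prod_i(1+\rho_ie^\theta)^{-1}$ be bounded on $\mathbb R$, where the product is finite, $a,\rho_i>0$ and $0\le C\le B$. Then $h(\theta)=\mathbb E\,g(\theta+W)$ satisfies
$$|(\ln h)'|\le3\sqrt{BL}+L,\qquad L=\ln(6N).$$

*Proof:* Set
$$p=1/N,\qquad b=\sqrt B,\qquad A=B+b,\qquad R=\sqrt{2AL}+L .$$
Since $2\le A\le2B$ and $L\ge1$, it suffices to show that $|h'|\le(b+R)h$.

Write $h=(1-p)g+pG$, where $G$ is the convolution of $g$ with $\frac b2e^{-b|v|}$. Differentiating the kernel gives $|G'|\le bG$.

Fix $\theta$. Let $q_i=\rho_ie^\theta/(1+\rho_ie^\theta)$ and $H=\sum_iq_i$. Then $g'(\theta)=(C-H)g(\theta)$, and for all real $v$,
$$\frac{g(\theta+v)}{g(\theta)}=\frac{e^{Cv}}{\prod_i\big(1+q_i(e^v-1)\big)}\ge\exp\big(Cv-H(e^v-1)\big).\tag{2}$$
Let $y=|C-H|-b-R$. At $\theta$ we have
$$|h'|\le(1-p)(b+R+y)g+pbG .$$
If $y\le0$, we are done. Otherwise, it suffices to prove
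$$RJ\ge yN,\qquad\text{where } J=G(\theta)/g(\theta).\tag{3}$$

We first show that
$$J\ge\frac b2\int_0^1e^{yw+\chi(w)}\,dw,\qquad\text{where }\chi(w)=Rw+A\big(w+\ln(1-w)\big).\tag{4}$$

- If $H>C$, then $H=C+b+R+y$. Integrate (2) against the kernel over $v=\ln(1-w)<0$, noting that $|dv|\ge dw$. The resulting exponent is $(R+y)w+(C+b)(w+\ln(1-w))$. This gives (4), because $C+b\le A$ and $w+\ln(1-w)\le0$.
- If $H<C$, then $C-b=H+R+y$. Integrate over $v=w\in(0,1)$. The resulting exponent is $(R+y)w-H(e^w-1-w)$. This gives (4), because $H\le A$ and $e^w-1-w\le-w-\ln(1-w)$.

The function $\chi$ is maximized at $w_*=R/(A+R)$. With $z=\sqrt{2L/A}$, we have $R/A=z+z^2/2$. Hence
$$\chi(w_*)=R-A\ln(1+z+z^2/2)\ge R-Az=L .$$

Let $\sigma=\sqrt A/(A+R)$. Then $w_*/\sigma=R/\sqrt A\ge\sqrt2$, and $\chi''\ge-1/\sigma^2$ on $[0,w_*]$. So $\chi\ge L-\frac12$ on $[w_*-\sigma,w_*]$. Using $e^{yw}\ge e\,yw$ on this interval,
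$$\int_0^1e^{yw+\chi(w)}dw\ \ge\ \sqrt e\;y\,e^L\sigma w_*\Big(1-\frac1{2\sqrt2}\Big)\ \ge\ y\,e^L\sigma w_* .$$

Finally, $R\sigma=\sqrt A\,w_*$, $\ b\ge\sqrt{A/2}$, and
$$Aw_*^2=\Big(\frac{\sqrt A}R+\frac1{\sqrt A}\Big)^{-2}\ge\frac12 .$$
Therefore
$$RJ\ \ge\ \frac{b\sqrt A}2\,w_*^2\,y\,e^L\ \ge\ \frac{6N}{4\sqrt2}\,y\ \ge\ yN,$$
which is (3). ■

*Proof of Theorem 2:* Fix $\tilde\tau$, the analyst, neighbors $D$ and $D\cup\{t\}$, and a possible transcript. The transcript determines all calls and their kinds. Since $W_0$ and $W_1$ are independent, its probability is a product $F_0F_1$. Here $F_k$ is the expectation, over $W_k$, of the product of the probabilities of the observed outputs in calls of kind $k$.

Consider $F_0$, and condition on $W_0(u)$ for all $u\ne t$. Let $g(\theta)$ be the product of the output probabilities in the openings when $t$ is added to $D$ with multiplicity $\theta/\eta$. By Lemma 3, an irrelevant opening contributes a constant factor. A relevant one contributes a constant times $e^\theta/(1+\rho_ie^\theta)$ if it is a surprise, and a constant times $1/(1+\rho_ie^\theta)$ otherwise.

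By Lemma 2, $g$ has the form in Lemma 4, and $g\le1$. The conditional values of $F_0$ on the two databases are $h(0)$ and $h(\eta)$. Their ratio lies between $e^{-\eta(3\sqrt{BL}+L)}$ and $e^{\eta(3\sqrt{BL}+L)}$. Averaging over the other multiplicities preserves these bounds.

For $F_1$, use multiplicity $-\theta/\eta$. Lemmas 2 and 3 again give the form in Lemma 4. Because $W$ is symmetric, the two conditional values are $h(0)$ and $h(-\eta)$, and the same bounds follow. Multiplying the two factors and applying Lemma 1(2) completes the proof. ■

Theorem 2 improves the pure bound of [2] whenever $\Omega>6\sqrt{BL}+2L$. Otherwise one can keep the original mechanism.

## VI. ACCURACY AND OPTIMALITY

### A. Upper Bounds

*Theorem 3:* Let $0<\varepsilon\le1$ and $0<\beta\le1/2$. Suppose that the analyst is $B$-limited and offers at most $M$ candidates in total. With probability at least $1-\beta$, accuracy
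$$\alpha=O\left(\frac{(\sqrt{BL}+L)\ln(M/\beta)}{\varepsilon}\right)$$
is achieved by

- SEM under $(\varepsilon,\delta)$-DP, with $0<\delta\le1/e$ and $L=\ln(1/\delta)$;
- smoothed SEM under pure $\varepsilon$-DP, with $L=\ln(6N)$.

*Proof:* Take $\varepsilon_{init}=\varepsilon/2$ and $S=3\sqrt{BL}+L$. In the first case, choose $\gamma=\varepsilon/(2S)$. Then $B\gamma\le\sqrt{BL}$, so Theorem 1 gives the required privacy, and $\eta\ge\gamma/2$. In the second case, choose $\eta=\varepsilon/(4S)$ and apply Theorem 2.

Consider a call with $K$ candidates. Conditionally on the past, it returns an option more than $x$ below the best score in use with probability at most $Ke^{-\eta x}$. Summing over the calls, $x=\ln(3M/\beta)/\eta$ fails with probability at most $\beta/3$. Also, $|\tilde\tau-\tau|\le\ln(3/\beta)/\varepsilon_{init}$ except with probability $\beta/3$.

In smoothed SEM, each support is changed by at most $Y/\eta$, where $Y=\sum_{k,t}|W_k(t)|$. We have $\mathbb E\,e^{Y/2}\le(1+1/N)^{2N}\le e^2$. So $Y\le4+2\ln(3/\beta)$ except with probability $\beta/3$. Adding the errors proves the claim. ■

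*Corollary 1:* For $\varepsilon,\delta,\beta$ as in Theorem 3, there is an $(\varepsilon,\delta)$-DP algorithm that evaluates at most $d^2$ supports and returns an itemset $s$ with the following property. With probability at least $1-\beta$, $s$ is empty or has support at least $\tau-\alpha$, and every proper superset of $s$ has support at most $\tau+\alpha$, where
$$\alpha=O\big(\ln(1/\delta)\ln(d/\beta)/\varepsilon\big).$$

*Proof:* Start from the empty set, and offer all one-item extensions until $\perp$ is returned or no item remains. This is at most one descent, with $M\le d^2$. Supports cannot increase when items are added. ■

### B. Lower Bounds

The following bounds apply to every mechanism that answers the same calls. Part (a) is a version of the selection bound of [13] that also covers finite universes and pure DP. Its proof combines Hadamard reconstruction [14] with the packing and information arguments of [15], [16].

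*Theorem 4:* There is an absolute constant $c>0$ for which the following holds. Let $0<\varepsilon\le1$, $\delta\ge0$, and suppose that
$$\Lambda=\min\{\log_2(\varepsilon/\delta),\ \tfrac12\log_2N\}\ge2000,$$
where $\log_2(\varepsilon/0)=\infty$. In each case below, there are a universe of at most $N$ transactions and an analyst, with public threshold 0, such that every $(\varepsilon,\delta)$-DP mechanism that is $\alpha$-accurate with probability $2/3$ on all databases obeys the stated bound.

(a) Let $B\ge2000$, $K\ge2$ and $N\ge(B\log_2K)^2$. With at most $B$ calls of at most $K$ candidates each,
$$\alpha\ge c\sqrt{B\min\{B,\Lambda\}}\,\ln K/\varepsilon .$$

(b) With at most one descent, $\alpha\ge c\Lambda/\varepsilon$.

*Proof:* **(a)** Let $s=\lfloor\min\{B,\Lambda\}\rfloor$ and $r=\lfloor\log_2K\rfloor$. Let $g$ be the largest power of two not exceeding $B/s$, and let $H$ be a $g\times g$ Hadamard matrix. Put $n=grs$ and $w=\lfloor s/(1000\varepsilon)\rfloor$.

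*The instance.* Items are triples $(p,j,\sigma)\in[g]\times[s]\times\{\pm1\}^r$. Transactions are indexed by $(a,i,v)\in[g]\times[r]\times\{\pm1\}^s$. Such a transaction contains the item $(p,j,\sigma)$ exactly when $\sigma_iH_{pa}v_j=1$. There are at most $gr2^s\le N$ transactions. For each $(p,j)$, the analyst makes one call offering the $2^r$ singletons $\{(p,j,\sigma)\}$.

Draw independent uniform vectors $V_{a,i}\in\{\pm1\}^s$. The database holds $w$ copies of each transaction $(a,i,V_{a,i})$. With $Y_{p,i,j}=\sum_aH_{pa}V_{a,i,j}$, the item $(p,j,\sigma)$ has support
$$\frac{wgr}2+\frac w2\sum_i\sigma_iY_{p,i,j}.$$
Replace any dummy answer by a fixed candidate. This preserves accuracy, since the threshold is 0. The returned signs then form a vector $S\in\{\pm1\}^n$, indexed like $Y$.

*Accuracy forces information.* Suppose that $\alpha\le wr\sqrt g/12$. Summing over the $gs$ calls, an accurate run satisfies
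$$\langle S,Y\rangle\ge\|Y\|_1-n\sqrt g/6 .$$
Each coordinate of $Y$ has second moment $g$ and fourth moment at most $3g^2$. Hölder's inequality thus gives $\mathbb E\|Y\|_1\ge n\sqrt{g/3}$. Orthogonality gives $\|Y\|_2^2=gn$, so $\|Y\|_1\le n\sqrt g$ always. It follows that $\|Y\|_1\ge n\sqrt g/3$ with probability at least $1/3$. Hence the event $\langle S,Y\rangle\ge n\sqrt g/6$ has probability at least $2/9$.

For a fixed $S$, the inner product is a linear form in $V$ whose coefficient vector has squared norm $gn$. If $S$ and $V$ were independent, Hoeffding's inequality would bound the probability of the same event by $e^{-n/72}$. By data processing, the mutual information satisfies
$$I(V;S)\ge\frac29\cdot\frac n{72}-\ln2=\frac n{324}-\ln2.\tag{5}$$

*Privacy limits information.* Fix all the vectors except one, $V_{a,i}$. Let $P_v$ be the law of $S$ when $V_{a,i}=v$, and let $P_0$ be its law when these $w$ transactions are removed. By Lemma 1(3),
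$$P_v(E)\le e^{w\varepsilon}P_0(E)+\delta',\qquad\text{where }\delta'=we^{w\varepsilon}\delta\le s\,e^{s/1000}2^{-s}.$$
Consequently, the outputs at which $P_v>2e^{w\varepsilon}P_0$ have $P_v$-probability at most $2\delta'$.

Let $Q=\frac12P_0+\frac12\mathbb E_vP_v$. On those outputs, $P_v/Q\le2^{s+1}$. Elsewhere, $P_v/Q\le4e^{w\varepsilon}$. So the information that $S$ carries about $V_{a,i}$, given the other vectors, is at most
$$\max_v\mathrm{KL}(P_v\|Q)\le w\varepsilon+\ln4+2\delta'(s+1)\ln2\le s/1000+2 .$$
The vectors are independent, so the chain rule yields $I(V;S)\le gr(s/1000+2)$. This contradicts (5), because $s\ge2000$.

Thus $\alpha>wr\sqrt g/12$. The claim follows from $w\ge s/(2000\varepsilon)$, $g>B/(2s)$ and $r\ge\frac12\log_2K$.

**(b)** Let $s=\lfloor\Lambda\rfloor$. Take $s$ pairs of items, and let the universe consist of the $2^s$ transactions with one item from each pair. Call $j$ offers the two extensions of the current itemset by an item of pair $j$. The analyst stops at a dummy.

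Let the database hold $w=\lfloor s/(4\varepsilon)\rfloor$ copies of one transaction $t$. If $\alpha<w$, an accurate run ends at $t$. Choose $t$ so that, on the empty database, the run ends at $t$ with probability at most $2^{-s}$. Lemma 1(3) then gives
$$2/3\le e^{s/4}(1+s/4)2^{-s},$$
which is false. Hence $\alpha\ge w$. ■

To compare the bounds, fix a constant $\beta\le1/3$ and assume the hypotheses of Theorem 4(a). Let $B\ge\Lambda$ and $K\ge B^\kappa$ for a constant $\kappa>0$, so that $\ln(BK)=O(\ln K)$. Theorems 3 and 4 then match up to a constant factor for pure DP. They also match for $(\varepsilon,\delta)$-DP when $\delta\le\varepsilon^2$ and $N\ge\delta^{-2}$. In these regimes, $B$ descents of arbitrary length can be answered as accurately as the hardest $B$ single selections with the same total number of candidates.

Part (b) shows that the additive term $L$ is necessary, up to the factor $\ln M$. In particular, no pure-DP error bound can be independent of both the pattern length and the universe.

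## VII. CONCLUSION

The privacy cost of SEM is governed by its number of descents, which in *PrivSuper* is at most the number of maximal itemsets found. We gave the exact worst-case privacy curve for public thresholds, a pure-DP counterpart for finite universes, and lower bounds that match when the number of descents is large. The gain from counting descents is greatest for long patterns, since $\Omega/B$ is at most the length limit of the search. It remains open whether the term $L\ln M$ in the error can be reduced to $L+\ln M$ when there are few descents.
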